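# A SHORT PROOF OF STRONG AND CONVERSE FENCHEL DUALITY FOR VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problem $\text{v-min}_{x\in X}(f+g\circ A)(x)$ in separated locally convex spaces, where $f,g$ are proper and convex with respect to a pointed convex cone $K\neq\{0\}$ and $A$ is linear and continuous. A. Grad proved strong duality for its Fenchel-type vector duals under classical regularity conditions, and converse duality when, in addition, the primal image set plus $K$ is closed. We give a short proof under the same hypotheses. The converse statement is obtained by adding a separating functional to the multiplier of the given dual solution. The argument needs no estimates and no lemma on the algebraic interior of the dual image set. It applies directly to all three duals in Grad's paper, the third being defined for the image space $\mathbb R^m$ under a continuity assumption.

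*Mathematics Subject Classification.* 49N15, 90C25, 90C29.

*Key words and phrases.* vector optimization, Fenchel duality, properly efficient solutions, converse duality.

## 1. Introduction

A duality theory for a vector optimization problem usually consists of three statements. Weak duality says that no dual value lies strictly above a primal one. Strong duality produces a dual solution from a primal solution, and converse duality goes the opposite way. For duals built on linear scalarization, the first two come directly from scalar duality. The third needs a further argument, because a maximal dual value is not known in advance to be a value of the primal objective.

Vector duals based on Fenchel's scheme go back to Breckner and Kolumbán [4]. A finite-dimensional dual involving the conjugates of the individual components was proposed by Boţ, Dumitru and Wanka [1]. Converse theorems for scalarization-based duals can be found in Jahn [6], [7, Chapter 8] and in Boţ, Grad and Wanka [2, Theorem 4.3.4].

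In [5], A. Grad established weak, strong and converse duality for three Fenchel-type duals of $\text{v-min}(f+g\circ A)$. Her converse theorem [5, Theorem 4] rests on the auxiliary result [5, Theorem 3]: the points outside the closure of the primal image set plus the cone belong to the algebraic interior of the dual image set. This is proved by mixing a separating functional with an arbitrary feasible multiplier, using a small weight chosen to satisfy two estimates. The other two duals are then reached by comparing image sets and their maximal elements.

The argument closest to ours is that of Boţ, Grad and Wanka [3, Theorem 4] for linear problems in finite dimensions. They already work with the multiplier of the given dual solution, and they obtain a contradiction by moving along the cone to a hyperplane of dual values. We take both ideas from there. Their proof still constructs the new multiplier through a small weight and the same two estimates.

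We observe that this construction can be omitted. The multiplier of the dual solution and the separating functional satisfy inequalities at *the same point*, one of them strict, so it is enough to add them. The resulting proof takes a few lines and uses only two properties of the dual, called (H1) and (H2) below. All three duals have these properties under the regularity conditions of [5], so no comparison between them is required. The only results we quote are the separation theorem and the scalar Fenchel duality theorem, both of which are also quoted in [5].

Section 2 fixes the notation and states these two tools. Section 3 proves the duality theorems for the two duals defined for a general image space, and determines exactly how far the closedness assumption can be relaxed. Section 4 treats the third dual.

## 2. Preliminaries

Throughout, $X$, $Y$ and $V$ are real separated locally convex spaces with topological duals $X^*$, $Y^*$ and $V^*$. The space $V$ is ordered by a pointed convex cone $K$ with $0\in K$ and $K\ne\{0\}$. We write $v\le_K w$ if $w-v\in K$, and $v<_K w$ if $w-v\in K\setminus\{0\}$. For $H\subseteq V$, the set $\operatorname{Max}H$ consists of those $v\in H$ for which no $w\in H$ satisfies $v<_K w$. Put

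$$K^+:=\{\lambda\in V^*:\langle\lambda,k\rangle\ge0\ \ \forall k\in K\},\qquad K^{+0}:=\{\lambda\in V^*:\langle\lambda,k\rangle>0\ \ \forall k\in K\setminus\{0\}\}.$$

Clearly $K^{+0}+K^+\subseteq K^{+0}$.

We adjoin to $V$ a greatest element $\infty_K$, which absorbs sums and nonnegative multiples. We set $V^\bullet:=V\cup\{\infty_K\}$ and $\langle\lambda,\infty_K\rangle:=+\infty$ for $\lambda\in K^+$. A function $F:X\to V^\bullet$ is *proper* if $\operatorname{dom}F:=F^{-1}(V)$ is nonempty. It is *$K$-convex* if

$$F(tx+(1-t)x')\le_K tF(x)+(1-t)F(x')\qquad(x,x'\in X,\ t\in[0,1]).$$

For $\lambda\in K^+$ we write $(\lambda F):=\langle\lambda,F(\cdot)\rangle$. If all these functions are lower semicontinuous, $F$ is called *star-$K$ lower semicontinuous*.

The conjugate of a function $\varphi:X\to\mathbb R\cup\{+\infty\}$ is $\varphi^*(x^*):=\sup_{x\in X}\{\langle x^*,x\rangle-\varphi(x)\}$. The symbols $\operatorname{lin}$ and $\operatorname{ri}$ denote the linear hull and the relative interior. For a convex set $U$, the relation $0\in\operatorname{sqri}U$ means that $0\in U$ and $\bigcup_{t\ge0}tU$ is a closed linear subspace.

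**Theorem A** (Separation; see [8, Section 1.1]). *If $C\subseteq V$ is nonempty, closed and convex and $v\notin C$, then there is $\eta\in V^*$ with $\langle\eta,v\rangle<\inf_{w\in C}\langle\eta,w\rangle$.*

**Theorem B** (Scalar Fenchel duality; see [8, Theorem 2.8.3], [2, Section 3.2]). *Let $\varphi:X\to\mathbb R\cup\{+\infty\}$ and $\psi:Y\to\mathbb R\cup\{+\infty\}$ be proper and convex, and let $A:X\to Y$ be linear and continuous. Put $U:=\operatorname{dom}\psi-A(\operatorname{dom}\varphi)$ and assume one of the following:*

- *(a) $\psi$ is finite and continuous at $Ax_0$ for some $x_0\in\operatorname{dom}\varphi$;*
- *(b) $X$ and $Y$ are Fréchet spaces, $\varphi$ and $\psi$ are lower semicontinuous, and $0\in\operatorname{sqri}U$;*
- *(c) $\dim\operatorname{lin}U<+\infty$ and $\operatorname{ri}(\operatorname{dom}\psi)\cap\operatorname{ri}A(\operatorname{dom}\varphi)\ne\emptyset$.*

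*Then*

$$\inf_{x\in X}\{\varphi(x)+\psi(Ax)\}=\max_{y^*\in Y^*}\{-\varphi^*(-A^*y^*)-\psi^*(y^*)\},$$

*where the common value may be $-\infty$.*

## 3. Vector Duality of Fenchel Type

Let $f:X\to V^\bullet$ and $g:Y\to V^\bullet$ be proper and $K$-convex. Let $A:X\to Y$ be linear and continuous, with $\operatorname{dom}f\cap A^{-1}(\operatorname{dom}g)\neq\emptyset$. The primal problem is

$$(P)\qquad \underset{x\in X}{\text{v-min}}\ F(x),\qquad F:=f+g\circ A.$$

We attach to it the set and the function

$$M:=F(\operatorname{dom}F)+K,\qquad \mu(\lambda):=\inf_{w\in M}\langle\lambda,w\rangle\quad(\lambda\in V^*).$$

Since $F$ is proper and $K$-convex, $M$ is nonempty and convex. In particular, $\mu(\lambda)<+\infty$ for every $\lambda$. For $\lambda\in K^+$ we have $\mu(\lambda)=\inf_{x\in X}\langle\lambda,F(x)\rangle$.

**Definition 1.** *A point $\bar x\in X$ is a properly efficient solution to $(P)$ if $\langle\lambda,F(\bar x)\rangle=\mu(\lambda)$ for some $\lambda\in K^{+0}$.*

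Such a point necessarily belongs to $\operatorname{dom}F$. For $\lambda\in K^{+0}$ and $y^*\in Y^*$ let

$$d(\lambda,y^*):=-(\lambda f)^*(-A^*y^*)-(\lambda g)^*(y^*).$$

The first two duals of [5] maximize the last component of $(\lambda,y^*,v)\in K^{+0}\times Y^*\times V$:

$$(D^{\le})\qquad \text{v-max}\ v\quad\text{subject to}\quad\langle\lambda,v\rangle\le d(\lambda,y^*),$$

$$(D^{BK})\qquad \text{v-max}\ v\quad\text{subject to}\quad\langle\lambda,v\rangle= d(\lambda,y^*).$$

Their image sets, that is, the sets of values $v$ of feasible triples, are denoted by $H^{\le}$ and $H^{BK}$. We treat both problems together: $(D)$ stands for either of them, and $H$ for its image set.

**Definition 2.** *A feasible point of $(D)$ is an efficient solution if its objective value belongs to $\operatorname{Max}H$.*

For $x\in\operatorname{dom}F$, the definition of the conjugate gives

$$d(\lambda,y^*)\le\big(\langle y^*,Ax\rangle+(\lambda f)(x)\big)+\big((\lambda g)(Ax)-\langle y^*,Ax\rangle\big)=\langle\lambda,F(x)\rangle.$$

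Hence $d(\lambda,y^*)\le\mu(\lambda)$, and we obtain the first property of the dual.

> **(H1)** For every $v\in H$ there is $\lambda\in K^{+0}$ with $\langle\lambda,v\rangle\le\mu(\lambda)$.

**Theorem 1** (Weak Duality). *There are no $x\in X$ and $v\in H$ with $F(x)<_K v$.*

*Proof.* Otherwise $x\in\operatorname{dom}F$, and the functional from (H1) gives $\langle\lambda,F(x)\rangle<\langle\lambda,v\rangle\le\mu(\lambda)$, against the definition of $\mu$. $\square$

The other two duality statements are proved under any one of the regularity conditions of [5]:

- $(RC_1)$ $g$ is continuous at $Ax_0$ for some $x_0\in\operatorname{dom}f\cap A^{-1}(\operatorname{dom}g)$;
- $(RC_2)$ $X$ and $Y$ are Fréchet spaces, $f$ and $g$ are star-$K$ lower semicontinuous, and $0\in\operatorname{sqri}(\operatorname{dom}g-A(\operatorname{dom}f))$;
- $(RC_3)$ $\dim\operatorname{lin}(\operatorname{dom}g-A(\operatorname{dom}f))<+\infty$ and $\operatorname{ri}(\operatorname{dom}g)\cap\operatorname{ri}A(\operatorname{dom}f)\ne\emptyset$.

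The variants $(RC_{2'})$ and $(RC_{2''})$ in [5] are special cases of $(RC_2)$, and $(RC_4)$ is a special case of $(RC_3)$.

For $\lambda\in K^{+0}$, the functions $(\lambda f)$ and $(\lambda g)$ are proper and convex, with the same domains as $f$ and $g$. The three conditions therefore yield (a), (b) and (c) of Theorem B, respectively, and so

$$\mu(\lambda)=\max_{y^*\in Y^*}d(\lambda,y^*)\qquad(\lambda\in K^{+0}).\tag{1}$$

If $\langle\lambda,v\rangle=\mu(\lambda)$ and $y^*$ is a maximizer in (1), then $(\lambda,y^*,v)$ is feasible for both duals. This is the second property.

> **(H2)** If $\lambda\in K^{+0}$, $v\in V$ and $\langle\lambda,v\rangle=\mu(\lambda)$, then $v\in H$.

**Theorem 2** (Strong Duality). *Let one of $(RC_1)$–$(RC_3)$ hold. If $\bar x$ is a properly efficient solution to $(P)$, then $(D)$ has an efficient solution with objective value $F(\bar x)$.*

*Proof.* By Definition 1 and (H2), $F(\bar x)\in H$. By Theorem 1, this element is maximal. $\square$

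We come to the main result.

**Theorem 3** (Converse Duality). *Let one of $(RC_1)$–$(RC_3)$ hold and let $M$ be closed. If $\bar v$ is the objective value of an efficient solution to $(D)$, then $(P)$ has a properly efficient solution $\bar x$ with $F(\bar x)=\bar v$.*

*Proof.* By (H1), there is $\bar\lambda\in K^{+0}$ with $\langle\bar\lambda,\bar v\rangle\le\mu(\bar\lambda)$. Suppose that $\bar v\notin\operatorname{cl}M$. Theorem A gives $\eta\in V^*$ with $\langle\eta,\bar v\rangle<\mu(\eta)$. Being bounded below on $M=M+K$, the functional $\eta$ is nonnegative on the cone $K$. Thus $\lambda:=\bar\lambda+\eta\in K^{+0}$, and adding the two inequalities gives

$$\langle\lambda,\bar v\rangle<\mu(\bar\lambda)+\mu(\eta)\le\mu(\lambda)<+\infty.\tag{2}$$

Take $k\in K\setminus\{0\}$. Since $\langle\lambda,k\rangle>0$, there is $t>0$ with $\langle\lambda,\bar v+tk\rangle=\mu(\lambda)$. By (H2), $\bar v+tk\in H$, which contradicts the maximality of $\bar v$. Hence $\bar v\in\operatorname{cl}M$.

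As $M$ is closed, $\bar v=F(\bar x)+\bar k$ with $\bar x\in\operatorname{dom}F$ and $\bar k\in K$. Theorem 1 forces $\bar k=0$. Then $\langle\bar\lambda,F(\bar x)\rangle\le\mu(\bar\lambda)$, so $\bar x$ is properly efficient. $\square$

Theorems 1–3 are Theorems 1, 2 and 4 of [5] for $(D^\le)$, and Theorem 6 of [5] for $(D^{BK})$.

**Remark 1.** The assumption $K\ne\{0\}$ is implicit in [5], where the proof of Theorem 4 chooses an element of $K\setminus\{0\}$. It cannot be dropped. If $V=\mathbb R$, $K=\{0\}$ and $f=g=0$, then $(RC_1)$ holds, $M$ is closed and $(0,0,1)$ is an efficient dual solution, although $F$ never takes the value $1$.

The rest of this section records two by-products, neither of which is needed for the theorems above. The first concerns the role of closedness, which was used only in the last paragraph of the proof. Put

$$E:=\{v\in\operatorname{cl}M:\ \langle\lambda,v\rangle=\mu(\lambda)\text{ for some }\lambda\in K^{+0}\}.$$

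**Corollary 4.** *Let one of $(RC_1)$–$(RC_3)$ hold, with $M$ not necessarily closed. Then $\operatorname{Max}H=E$. The conclusion of Theorem 3 holds for all efficient solutions to $(D)$ if and only if $E\subseteq M$.*

*Proof.* Note that $\langle\lambda,\cdot\rangle\ge\mu(\lambda)$ on $\operatorname{cl}M$ for every $\lambda\in V^*$. If $v\in\operatorname{Max}H$, then $v\in\operatorname{cl}M$ by the first paragraph of the preceding proof. The inequality in (H1) is then an equality, so $v\in E$.

Conversely, let $v\in E$. Then $v\in H$ by (H2). If $v<_K w$ for some $w\in H$, then (H1) provides $\lambda\in K^{+0}$ with $\langle\lambda,v\rangle<\langle\lambda,w\rangle\le\mu(\lambda)$. This is impossible for $v\in\operatorname{cl}M$, so $v\in\operatorname{Max}H$.

If $E\subseteq M$, the last paragraph of the proof of Theorem 3 applies to every $\bar v\in\operatorname{Max}H$. Conversely, the conclusion of that theorem gives $E=\operatorname{Max}H\subseteq F(\operatorname{dom}F)\subseteq M$. $\square$

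The second by-product is the auxiliary result [5, Theorem 3], with the topological interior in place of the algebraic one.

**Proposition 5.** *If one of $(RC_1)$–$(RC_3)$ holds and $H^\le\ne\emptyset$, then $V\setminus\operatorname{cl}M\subseteq\operatorname{int}H^\le$.*

*Proof.* Let $v\notin\operatorname{cl}M$. As before, there is $\eta\in K^+$ with $\langle\eta,v\rangle<\mu(\eta)$. By (H1), there is $\lambda_0\in K^{+0}$ with $\mu(\lambda_0)$ finite. For a sufficiently large positive integer $n$, the functional $\lambda:=\lambda_0+n\eta\in K^{+0}$ satisfies

$$\mu(\lambda)-\langle\lambda,v\rangle\ge\mu(\lambda_0)-\langle\lambda_0,v\rangle+n\big(\mu(\eta)-\langle\eta,v\rangle\big)>0.$$

The open half-space $\{w\in V:\langle\lambda,w\rangle<\mu(\lambda)\}$ thus contains $v$, and by (1) it lies in $H^\le$. $\square$

## 4. The Image Space $\mathbb R^m$

Now let $V=\mathbb R^m$ and $K=\mathbb R^m_+$, so that $K^{+0}=\operatorname{int}\mathbb R^m_+$. Let $f=(f_1,\dots,f_m)$ and $g=(g_1,\dots,g_m)$ have proper convex components, a vector with a component $+\infty$ being identified with $\infty_K$. Following [5, Section 4], we assume:

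- $(RC_m)$ there is $x'\in X$ such that every $f_i$ is finite and continuous at $x'$, and every $g_i$ is finite and continuous at $Ax'$.

This condition implies $(RC_1)$. The third dual of [5], modeled on [1], is

$$(D^{BGW})\qquad\text{v-max}\ \big(-f_i^*(p_i)-g_i^*(q_i)+t_i\big)_{i=1}^m,$$

where $p\in(X^*)^m$, $q\in(Y^*)^m$, $\lambda\in\operatorname{int}\mathbb R^m_+$ and $t\in\mathbb R^m$ satisfy

$$\sum_{i=1}^m\lambda_i(p_i+A^*q_i)=0,\qquad\sum_{i=1}^m\lambda_it_i=0.$$

As in [5, Proposition 7], we retain only the objective values lying in $\mathbb R^m$, and we denote their set by $H^{BGW}$. Efficiency refers to this set. A discarded value has a component $-\infty$, so it cannot dominate a vector of $\mathbb R^m$.

It is remarked at the end of [5] that a direct proof of converse duality for this dual would be harder, since the algebraic interior lemma fails for it. Our proof does not use that lemma, and it applies unchanged.

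**Theorem 6.** *Assume $(RC_m)$. Then the assertions of Theorems 1–3 and Corollary 4 hold for $(D^{BGW})$, with $M$ assumed closed in Theorem 3. Moreover,*

$$\operatorname{Max}H^{BK}=\operatorname{Max}H^{BGW}=\operatorname{Max}H^{\le}.$$

*Proof.* The proofs of those four results use the dual only through (H1) and (H2), so it suffices to check these two properties.

We first eliminate $t$ by setting $t_i=v_i+f_i^*(p_i)+g_i^*(q_i)$. A vector $v\in\mathbb R^m$ then belongs to $H^{BGW}$ exactly when there are $\lambda\in\operatorname{int}\mathbb R^m_+$, $p$ and $q$ with

$$\sum_{i=1}^m\lambda_i(p_i+A^*q_i)=0,\qquad\langle\lambda,v\rangle=-\sum_{i=1}^m\lambda_i\big(f_i^*(p_i)+g_i^*(q_i)\big).\tag{3}$$

Fix $\lambda\in\operatorname{int}\mathbb R^m_+$. We use the standard product space device, defining $B:X\to X^m\times Y^m$ and $\psi:X^m\times Y^m\to\mathbb R\cup\{+\infty\}$ by

$$Bx:=(x,\dots,x,Ax,\dots,Ax),\qquad\psi(x_1,\dots,x_m,y_1,\dots,y_m):=\sum_{i=1}^m\lambda_i\big(f_i(x_i)+g_i(y_i)\big).$$

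Then $\mu(\lambda)=\inf_{x\in X}\psi(Bx)$, and the convex function $\psi$ is finite and continuous at $Bx'$. Every continuous linear functional on $X^m\times Y^m$ can be written as $z^*=(\lambda_1p_1,\dots,\lambda_mp_m,\lambda_1q_1,\dots,\lambda_mq_m)$, and then

$$B^*z^*=\sum_{i=1}^m\lambda_i(p_i+A^*q_i),\qquad\psi^*(z^*)=\sum_{i=1}^m\lambda_i\big(f_i^*(p_i)+g_i^*(q_i)\big).$$

Apply Theorem B(a) to $\psi$, $B$ and $\varphi=0$. Since $\varphi^*$ is $0$ at the origin and $+\infty$ elsewhere, we get

$$\mu(\lambda)=\max\Big\{-\sum_{i=1}^m\lambda_i\big(f_i^*(p_i)+g_i^*(q_i)\big):\ \sum_{i=1}^m\lambda_i(p_i+A^*q_i)=0\Big\}.$$

In view of (3), this equality gives (H1), and the attainment of the maximum gives (H2).

Finally, by Corollary 4, each of the three sets of maximal elements equals $E$. $\square$

This proves Theorems 10 and 11 of [5].
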